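# Beyond Stability and Covering: Smooth Empirical Minimization with an Arbitrary Convex Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which convex regularizers make the exact minimizer of an average of $n$ smooth convex losses generalize. Two sufficient conditions are standard: dimension $d\ll n$, and strong convexity with modulus $\lambda\gg 1/n$. We prove a resampling inequality, valid for **every** convex regularizer, that goes beyond both. For the ridge penalty on the unit ball with $d\ge n$, the worst-case expected excess objective is, up to constants,
$$\min\Big\{1,\ \frac1{\lambda n},\ \frac1{\sqrt n}+\frac1{\lambda n^{3/2}}\Big\}.$$
The critical regularization is therefore $n^{-3/2}$ and not $1/n$. Leaving $k$ coordinates unpenalized **multiplies** this threshold by $k$, up to logarithms. For arbitrary convex regularizers we give a **necessary and sufficient** condition for generalization, in terms of the sublevel sets of their linear tilts. All lower bounds hold for exp-concave losses.

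## 1 Introduction

Many learning methods minimize an average of smooth convex losses plus a penalty. The underlying **stochastic composite problem** and its **empirical minimizer** are
$$w_*\in\arg\min_{w\in\mathcal W}\big[P(w)=F(w)+R(w)\big],\qquad \hat w\in\arg\min_{w\in\mathcal W}\big[P_n(w)=F_n(w)+R(w)\big].$$
Here $F(w)=\mathrm E f(w,z)$ and $F_n(w)=\frac1n\sum_i f(w,z_i)$ for i.i.d. examples $z_1,\dots,z_n$. We study the expected excess objective
$$\mathcal E=\mathrm E\,P(\hat w)-P(w_*).$$

Yang, Li and Zhang [1] proved that, for smooth exp-concave losses, the rate $O(d\log n/n)$ holds for any convex $R$. Their theorem says that a convex regularizer does no harm. Regularizers are used because they are expected to help, above all when $d\ge n$, and there that bound is vacuous. The standard dimension-free tool is stability. It gives $O(1/(\lambda n))$ when $R$ is $\lambda$-strongly convex [2, 3].

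Three questions remain.

- What happens below the stability threshold? The penalty $\|w\|^2/n$ of Koren and Levy [4], which is also treated in [1], is already too weak for the stability bound.
- How do the two mechanisms combine when the penalty is curved in some directions and flat in others?
- Which convex regularizers work at all?

**Contributions.** Our main tool (Lemma 4) bounds the effect of resampling $m$ examples, measured in the geometry of $R$, by $O(m/n^{3/2})$. It assumes nothing about $R$ beyond convexity. Applying it for all dyadic $m$ gives an excess risk bound that interpolates between covering and strong convexity (Theorem 1).

We complement this bound with lower bounds. It is sharp up to constants for weak ridge penalties (Theorem 2), and up to logarithms for weak quadratic penalties with any spectrum (Theorem 3). For an arbitrary convex regularizer, it identifies the sample complexity up to a polynomial (Theorem 4).

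## 2 Comparison with Previous Works

Rates of order $d/n$, possibly with logarithms, are known for exp-concave empirical minimization under various assumptions [1, 4, 5, 6]. For Lipschitz convex losses without regularization, Feldman [7] and Carmon, Livni and Yehudayoff [8] showed that the worst-case rate is $\tilde\Theta(d/n+1/\sqrt n)$. These upper bounds require $n\gg d$.

The dimension-free bound $O(1/(\lambda n))$ of [2, 3] has been refined for smooth losses with small optimal risk [9]. It is now also known with high probability and no extra logarithm [10]. These results require $\lambda\gtrsim1/n$. A factor $1+L/(\lambda n)$, as in our Theorem 1, appears for least squares in [11], where the analysis relies on the quadratic structure. We do not know of an earlier nontrivial dimension-free bound for general smooth convex losses when $\lambda\ll1/n$.

The closest work is by Burla and Livni [12]. They construct *nonsmooth* $\lambda$-strongly convex losses on which the empirical minimizer has excess risk $\Omega(1/(\lambda n^{3/2}))$, for $n^{-3/2}\le\lambda\le n^{-1/2}$. They leave open the gap to $1/(\lambda n)$, and note that their lower bounds do not apply to smooth losses. Theorem 2 settles the smooth case. We improve the upper bound by a factor of up to $\sqrt n$ and give a matching smooth construction. We do not address the nonsmooth case.

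Several ingredients are borrowed.

- Splitting the loss into a linear part and a nonnegative remainder, and applying a one-sided Chernoff bound to the latter, follows [8].
- Stability has been studied through dyadic blocks of examples in [13] and through the Hoeffding decomposition in [10], in both cases to prove concentration.
- Our lower bounds build on Feldman's use of codes [7], and on the idea in [12] of recording the sample in one block of coordinates and linking it to a codeword in another.
- Random parity tests whose density is matched to a Hamming distance go back to [14].

## 3 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $[n]=\{1,\dots,n\}$ and $n\ge2$. Ties among empirical minimizers are broken by any measurable rule.

**Assumption 1.** (i) $\mathcal W$ is a nonempty closed convex subset of the unit ball of $\mathbb R^d$. (ii) Each $f(\cdot,z)$ is convex and has an $L$-Lipschitz gradient on $\mathbb R^d$, and $\|\nabla f(w,z)\|\le G$ on $\mathcal W$. (iii) $R:\mathcal W\to\mathbb R$ is convex and lower semicontinuous.

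For $\kappa\ge1$, let $\mathcal F(\kappa)$ be the class of losses that satisfy (ii) with $G=L=\kappa$ and are $1/\kappa$-exp-concave on $\mathcal W$. Let $\mathcal E_n^\kappa(R)$ be the supremum of $\mathcal E$ over these losses, all distributions and all tie-breaking rules.

**Remark 1.** The upper bounds in Theorems 1–4 do not use exp-concavity, so these theorems also hold without it. For the lower bounds we use the following test. Suppose $f$ is a sum of squares of nonnegative convex functions, is $\kappa$-smooth, and is at most $\kappa/2$ on $\mathcal W$. Then $f\in\mathcal F(\kappa)$. Indeed, $\sqrt f$ is convex, $t\mapsto e^{-t^2/\kappa}$ is concave and decreasing on $[0,\sqrt{\kappa/2}]$, and $\|\nabla f\|^2\le2\kappa f\le\kappa^2$.

We describe $R$ through its linear tilts. For $v\in\mathbb R^d$, define
$$\Delta_v(w)=R(w)+\langle v,w\rangle-\min_{x\in\mathcal W}\big[R(x)+\langle v,x\rangle\big].$$
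We call $\{w\in\mathcal W:\Delta_v(w)\le t\}$ the *section* with slope $v$ and height $t$.

**Definition 1.** Let $\lambda\in(0,\infty]$. The regularizer is *$(\lambda,N,\varepsilon)$-convex* if for every $\|v\|\le G$ there is a set $T_v\subset\mathbb R^d$ of at most $N$ points such that
$$\operatorname{dist}^2(w,T_v)\le\varepsilon^2+\frac2\lambda\Delta_v(w)\qquad\text{for all }w\in\mathcal W.$$

**Example 1.** A $\lambda$-strongly convex regularizer is $(\lambda,1,0)$-convex: take $T_v$ to consist of the minimizer of $\Delta_v$. Every regularizer is $(\infty,(3/\varepsilon)^d,\varepsilon)$-convex for $0<\varepsilon\le1$: take $T_v$ to be an $\varepsilon$-net of the ball.

**Example 2.** Let
$$R(w)=\tfrac12\sum_j\lambda_jw_j^2,\qquad 0\le\lambda_1\le\dots\le\lambda_d,\tag{1}$$
and put $\lambda_{d+1}=\infty$. If $x$ minimizes $\Delta_v$, then $\Delta_v(w)\ge\frac{\lambda_k}2\sum_{j\ge k}(w_j-x_j)^2$. Take a net in the first $k-1$ coordinates and copy the other coordinates from $x$. This shows that $R$ is $(\lambda_k,(3/\varepsilon)^{k-1},\varepsilon)$-convex whenever $\lambda_k>0$.

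We use the following Chernoff bounds [15]. If $X$ is a sum of independent indicators or is hypergeometric, and has mean $\mu$, then for $t\ge0$
$$\Pr(X>2\mu+t)\le e^{-t},\qquad \Pr(\mu>2X+t)\le e^{-t/8}.\tag{2}$$

We also need two standard lemmas.

**Lemma 1** ([16, Theorem 2.1.5]). *If $h$ is convex and $L$-smooth on $\mathbb R^d$, then $\|\nabla h(x)-\nabla h(y)\|^2$ is at most each of*
$$L\langle\nabla h(x)-\nabla h(y),x-y\rangle\qquad\text{and}\qquad 2L\big(h(x)-h(y)-\langle\nabla h(y),x-y\rangle\big).$$

For a function $X$ of the sample and $J\subseteq[n]$, let $X^J$ be its value after $(z_j)_{j\in J}$ are replaced by independent copies.

**Lemma 2** (Hoeffding decomposition [17]). *A square-integrable vector function of the sample can be written as $X=\sum_{A\subseteq[n]}X_A$, where $X_A$ depends only on $(z_i)_{i\in A}$ and has mean zero in each of these variables. For two such functions, $\mathrm E\langle X_A,Y_B\rangle=0$ if $A\ne B$. Consequently,*
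$$\tfrac12\mathrm E\langle X-X^J,Y-Y^J\rangle=\sum_{A\cap J\ne\emptyset}\mathrm E\langle X_A,Y_A\rangle.$$

## 4 Main Results and Analysis

The noise enters our bounds through
$$\alpha=\mathrm E\langle\nabla F(w_*)-\nabla F_n(w_*),\hat w-w_*\rangle,\qquad \Lambda=\alpha+\frac Ln.$$
Lemma 3 below shows that $0\le\alpha\le G/\sqrt n$.

**Theorem 1.** *Suppose Assumption 1 holds and $R$ is $(\lambda,N,\varepsilon)$-convex. Then, for an absolute constant $C$,*
$$\mathcal E\le C\Big[\Lambda+L\varepsilon^2+\frac{L\log(nN)}n\Big(1+\frac{\Lambda\log n}\lambda\Big)\Big].\tag{3}$$
*If $R$ is $\lambda$-strongly convex, then*
$$\mathcal E\le\Big(2+\frac{8L}{\lambda n}\Big)\Lambda\le\Big(2+\frac{8L}{\lambda n}\Big)\Big(\frac G{\sqrt n}+\frac Ln\Big).\tag{4}$$

**Remark 2.** Theorem 1 also gives fast rates. Suppose the losses are $\beta$-exp-concave and $R$ is $\mu$-strongly convex, with $\mu\ge0$. Put
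$$\sigma=\tfrac12\min\{\beta,1/(8G)\},\qquad \Sigma=\mathrm E\,\nabla f(w_*,z)\nabla f(w_*,z)^\top,\qquad H=\Sigma+\tfrac\mu\sigma I.$$
The exp-concavity inequality in [1, Lemma 1] gives $P(w)-P(w_*)\ge\frac\sigma2\|w-w_*\|_H^2$. By Cauchy–Schwarz, $\alpha\le\sqrt{2d_\mu\mathcal E/(\sigma n)}$, where $d_\mu=\operatorname{tr}(H^+\Sigma)\le d$.

With Example 1 and $\varepsilon=n^{-1/2}$, (3) recovers the rate $O(d\log n/n)$ of [1] in expectation. If $\mu\ge L/n$, then (4) gives the dimension-free rate $O(d_\mu/(\sigma n)+L/n)$.

In the next three theorems, $c$ and $C$ are positive constants that depend only on $\kappa$. The notation $\asymp$ means equality up to such constants.

**Theorem 2.** *Let $\mathcal W$ be the unit ball, $d\ge n$, $\kappa\ge5$ and $R(w)=\frac\lambda2\|w\|^2$. For every $\lambda>0$,*
$$\mathcal E_n^\kappa(R)\asymp\min\Big\{1,\ \frac1{\lambda n},\ \frac1{\sqrt n}+\frac1{\lambda n^{3/2}}\Big\}.$$

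**Remark 3.** At $\lambda=1/n$ the stability bound is a constant, while the true rate is $n^{-1/2}$. Also, by (4), the minimizer of $P_n+\tau\|w\|^2$ is a $\tau$-approximate minimizer of $P_n$ with expected excess objective $O(n^{-1/2}+\tau+1/(\tau n^{3/2}))$. So for smooth losses, all $\tau$-approximate minimizers can have constant error only when $\tau=O(n^{-3/2})$. This answers the smooth case of another question in [12].

**Theorem 3.** *Let $\mathcal W$ be the unit ball, let $\kappa\ge5$, and let $R$ be any quadratic penalty (1). Define*
$$\nu=\#\{j\le\min(n,d):\lambda_j\le n^{-1/2}\},\qquad U=\min\Big\{1,\ \min_{k\le\nu}\frac k{\lambda_kn^{3/2}}\Big\}.$$
*Then*
$$\frac{c\,\nu U}{n\log^4n}-\frac1n\ \le\ \mathcal E_n^\kappa(R)\ \le\ C\Big(\frac1{\sqrt n}+\min\Big\{\frac\nu n,U\Big\}\log^2n\Big).$$
*If $\nu=n$, then also $\mathcal E_n^\kappa(R)\ge c\,(n^{-1/2}+U/\log^4n)$, so the rate is $n^{-1/2}+U$ up to logarithms.*

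**Remark 4.** Let $d\ge n\ge k$. Leave $k-1$ coordinates free and put a ridge $\lambda\le n^{-1/2}$ on the others. Then $U=\min\{1,k/(\lambda n^{3/2})\}$, so dimension and instability multiply. For example, take $\sqrt n$ free coordinates and $\lambda=1/n$. Either block alone has error $\tilde O(n^{-1/2})$, but together they have worst-case error $\Omega(1/\log^4n)$.

For a general regularizer, define $\dim_\varepsilon^\kappa(R)$ as the least integer $k\ge1$ such that every section of height $1/k$ and slope $\|v\|\le\kappa$ is covered by at most $e^k$ balls of radius $\varepsilon$.

**Theorem 4.** *Let $(\mathcal W,R)$ satisfy Assumption 1 (i) and (iii). Let $\kappa\ge1$, $0<\varepsilon\le1$ and $k=\dim_\varepsilon^\kappa(R)$.*

*(a) If $n\ge k^2/\varepsilon^4$, then $\mathcal E_n^\kappa(R)\le C\varepsilon^2$.*

*(b) If $C\varepsilon^{-4}\le n\le c\,(\varepsilon^{10}k)^{1/4}$, then $\mathcal E_n^{20\kappa}(R)\ge c\,\varepsilon^4$.*

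*Consequently, for any family of convex regularizers on domains of arbitrary dimensions,*
$$\lim_{n\to\infty}\sup_R\mathcal E_n^\kappa(R)=0\ \text{ for all }\kappa\quad\Longleftrightarrow\quad\sup_R\dim_\varepsilon^\kappa(R)<\infty\ \text{ for all }\kappa,\varepsilon.$$

The upper bounds rest on two lemmas. Put $v_*=\nabla F(w_*)$ and
$$D(w,z)=f(w,z)-f(w_*,z)-\langle\nabla f(w_*,z),w-w_*\rangle\ge0.$$

**Lemma 3.** *If $z$ is a fresh example, then*
$$\mathcal E=\mathrm E\Delta_{v_*}(\hat w)+\mathrm ED(\hat w,z),\qquad \mathrm E\Delta_{v_*}(\hat w)+\frac1n\sum_i\mathrm ED(\hat w,z_i)\le\alpha\le\frac G{\sqrt n}.$$

*Proof.* First-order optimality gives $\Delta_{v_*}(w_*)=0$, and the identity follows. In the same way,
$$0\ge P_n(\hat w)-P_n(w_*)=\Delta_{v_*}(\hat w)+\frac1n\sum_iD(\hat w,z_i)-\langle v_*-\nabla F_n(w_*),\hat w-w_*\rangle.$$
Finally, $v_*-\nabla F_n(w_*)$ has mean zero and second moment at most $G^2/n$, and $\|\hat w\|\le1$. ∎

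To prove Theorem 1, we may assume that $\hat w$ is a symmetric function of the sample. Indeed, evaluate the given rule on all $n!$ orderings and sort the outputs lexicographically. Each position in the sorted list defines a symmetric rule. Averaging over positions recovers the original $\mathcal E$ and $\alpha$, and our bounds are affine in $\alpha$.

**Lemma 4** (resampling inequality). *Let Assumption 1 hold, let $\hat w$ be symmetric, and put $v=\nabla F_n(\hat w)$. For every $J\subseteq[n]$,*
$$\mathrm E\,\Delta_{v^J}(\hat w)\le\frac{4|J|}n\,\Lambda.$$

The usual stability argument discards the terms coming from examples that were not replaced. We keep them. They force each gradient $\nabla f(\hat w,z_i)$ to depend mostly on $z_i$ alone, and this limits its correlation with $\hat w$.

*Proof.* Write $g_i=\nabla f(\hat w,z_i)$, and set
$$c_i(A)=\mathrm E\langle(g_i)_A,\hat w_A\rangle,\qquad e_i(A)=\mathrm E\|(g_i)_A\|^2.$$
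First-order optimality gives $\Delta_v(\hat w)=\Delta_{v^J}(\hat w^J)=0$. Hence
$$\Delta_{v^J}(\hat w)+\Delta_v(\hat w^J)=-\langle v-v^J,\hat w-\hat w^J\rangle.$$
The two terms on the left have the same mean. By Lemma 2,
$$n\,\mathrm E\Delta_{v^J}(\hat w)=-\sum_{i=1}^n\ \sum_{A\cap J\ne\emptyset}c_i(A).$$

Fix $i$ and let $I=J\setminus\{i\}$. Then $g_i$ and $g_i^I$ are gradients of the same function, at $\hat w$ and $\hat w^I$. Lemmas 1 and 2 give
$$\sum_{A\cap I\ne\emptyset}c_i(A)\ge\frac1L\sum_{A\cap I\ne\emptyset}e_i(A).$$
A set $A$ meets $J$ but not $I$ exactly when $A\cap J=\{i\}$. Define
$$b=-c_1(\{1\})+\sum_{A\ni1,\ |A|\ge2}|c_1(A)|.$$
By symmetry, we obtain
$$n\,\mathrm E\Delta_{v^J}(\hat w)+\frac1L\sum_{i=1}^n\ \sum_{A\cap(J\setminus\{i\})\ne\emptyset}e_i(A)\ \le\ -\sum_{i\in J}\ \sum_{A\cap J=\{i\}}c_i(A)\ \le\ |J|\,b.\tag{5}$$

It remains to show that $b\le4\Lambda$. Sum (5) over all singletons $J$ and drop the nonnegative first term. By symmetry,
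$$\sum_A|A\setminus\{1\}|\,e_1(A)\le Lb.$$
Symmetry also gives
$$\sum_{A\ni1}\frac{\mathrm E\|\hat w_A\|^2}{|A|}=\frac1n\sum_{A\ne\emptyset}\mathrm E\|\hat w_A\|^2\le\frac1n.\tag{6}$$
Since $|A|\le2|A\setminus\{1\}|$ when $|A|\ge2$, Cauchy–Schwarz yields
$$\sum_{A\ni1,\ |A|\ge2}|c_1(A)|\le\sqrt{\frac{2Lb}n}\le\frac b2+\frac Ln.\tag{7}$$

For the remaining term, put $g_*=\nabla f(w_*,z_1)$. Then $-\mathrm E\langle g_*,\hat w_{\{1\}}\rangle=\mathrm E\langle v_*-g_*,\hat w\rangle=\alpha$. By Lemmas 1 and 3, $\mathrm E\|g_1-g_*\|^2\le2L\,\mathrm ED(\hat w,z_1)\le2L\alpha$. By (6), $\mathrm E\|\hat w_{\{1\}}\|^2\le1/n$. Therefore
$$-c_1(\{1\})=-\mathrm E\langle g_1,\hat w_{\{1\}}\rangle\le\alpha+\sqrt{\frac{2L\alpha}n}\le\frac{3\alpha}2+\frac Ln.$$
Adding this to (7) gives $b\le3\alpha+4L/n\le4\Lambda$. ∎

### 4.1 Proof of Theorem 1

Let $\phi(w,z)=\sqrt{2D(w,z)/L}$. Lemma 1 gives $\|\nabla D\|^2\le2LD$, so $\phi(\cdot,z)$ is $1$-Lipschitz on $\mathbb R^d$. It vanishes at $w_*$, and so it is at most $2$ on $\mathcal W$.

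**Proof of (4).** Let $w'=\hat w^{\{1\}}$. Strong convexity and Lemma 4 give $\mathrm E\|\hat w-w'\|^2\le8\Lambda/(\lambda n)$. Since $w'$ is independent of $z_1$ and $\phi$ is $1$-Lipschitz,
$$\mathrm ED(\hat w,z)=\mathrm ED(w',z_1)\le2\,\mathrm ED(\hat w,z_1)+L\,\mathrm E\|\hat w-w'\|^2.$$
Lemma 3 now gives (4).

**Proof of (3).** The plan is to control each level set of $\phi(\hat w,\cdot)$ with its own block of examples. A higher level tolerates a larger displacement of $\hat w$, so it can use a larger block.

We have $|\Delta_v-\Delta_{v'}|\le2\|v-v'\|$ on $\mathcal W$. After an arbitrarily small increase of $\varepsilon$, we may therefore take $v\mapsto T_v$ to be piecewise constant and measurable.

Let $k=C_0\log(nN)$ for a large absolute constant $C_0$. Put $m_j=\lfloor n2^{-j}\rfloor$, and let $j_*$ be the first index $j\ge0$ with $m_j\le3k$. Set $a_j=3k/m_j$. For $1\le j\le j_*$ we have $2m_j\le m_{j-1}\le3m_j$. Hence
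$$a_{j_*}\ge1,\qquad \sum_{j=1}^{j_*}a_j\le6,\qquad a_jm_{j-1}\le9k,\qquad j_*\le\log_2n.\tag{8}$$

Let $T_j=T_{v^{[m_j]}}$ and $\delta_j=\operatorname{dist}(\hat w,T_j)$. The set $T_j$ is independent of $z_1,\dots,z_{m_j}$. By Lemma 4 and Definition 1,
$$\mathrm E\delta_j^2\le\varepsilon^2+\frac{8m_j\Lambda}{\lambda n}.\tag{9}$$

Let $\mathcal S=\{2^{-i}:0\le i\le\lceil\log_2n\rceil\}$. Write $\pi(x,s)=\Pr_z(\phi(x,z)>s)$, and let $\pi_m(x,s)$ be the corresponding frequency among $z_1,\dots,z_m$. Let $\Omega$ be the event that, for all $j<j_*$, $s\in\mathcal S$ and $x\in T_j$,
$$\pi(x,2s)\le2\pi_{m_j}(x,2s)+\frac k{m_j},\qquad \pi_{m_j}(\hat w,s)\le2\pi_n(\hat w,s)+\frac k{m_j}.$$
For the first inequality, condition on $T_j$ and apply (2). For the second, condition on the unordered sample. This fixes $\hat w$ and makes $m_j\pi_{m_j}(\hat w,s)$ hypergeometric, so (2) applies again. A union bound gives
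$$\Pr(\Omega^c)\le(\log_2n+2)^2(N+1)e^{-k/8}\le1/n.$$

Work on $\Omega$ and fix $s\in\mathcal S$. Let $j$ be the least index below $j_*$ with $\delta_j\le s$, and let $j=j_*$ if there is none. If $j<j_*$, let $x\in T_j$ be nearest to $\hat w$. Then
$$\pi(\hat w,3s)\le\pi(x,2s)\le2\pi_{m_j}(\hat w,s)+\frac k{m_j}\le4\pi_n(\hat w,s)+a_j.$$
If $j=j_*$, the final bound holds because $a_{j_*}\ge1$. In both cases, either $j=0$ or $\delta_{j-1}>s$. Thus
$$\pi(\hat w,3s)\le4\pi_n(\hat w,s)+a_0+\sum_{j=1}^{j_*}a_j\mathbf 1[\delta_{j-1}>s].\tag{10}$$

For $t\ge0$ we have $\sum_{s\in\mathcal S}s^2\mathbf 1[t>s]\le2t^2$. For $0\le t\le2$ we have $t^2\le9/n^2+36\sum_{s\in\mathcal S}s^2\mathbf 1[t>3s]$. Multiplying (10) by $s^2$ and summing therefore gives, on $\Omega$,
$$\mathrm E_z\phi^2(\hat w,z)\le\frac9{n^2}+72\Big[\frac4n\sum_i\phi^2(\hat w,z_i)+\frac{3k}n+\sum_{j=1}^{j_*}a_j\delta_{j-1}^2\Big].$$
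Take expectations, using (8), (9), and $\phi\le2$ on $\Omega^c$. We get
$$\mathrm ED(\hat w,z)\le C\Big[\mathrm ED(\hat w,z_1)+\frac{Lk}n+L\varepsilon^2+\frac{Lk\Lambda\log n}{\lambda n}\Big].$$
Lemma 3 completes the proof. ∎

### 4.2 Proofs of Theorems 2 and 3

**Upper bounds.** We always have $\mathcal E\le4G$, because
$$P(\hat w)-P(w_*)\le(F-F_n)(\hat w)-(F-F_n)(w_*).$$
For a $\lambda$-strongly convex regularizer, stability [2, 3] gives $\mathcal E\le\mathrm E[F(\hat w)-F_n(\hat w)]\le4G^2/(\lambda n)$. Together with (4), these prove the upper bound in Theorem 2.

For Theorem 3, apply (3) to Example 2 with $\varepsilon=n^{-1/2}$. Whenever $\lambda_k>0$,
$$\mathcal E\le C\Big[\frac1{\sqrt n}+\frac{k\log n}n\Big(1+\frac{\log n}{\lambda_k\sqrt n}\Big)\Big].$$
The choices $k\le\nu$ give the bound involving $U$. If $\nu<n$, the choice $k=\nu+1$ gives the bound involving $\nu/n$. When $U$ or $\nu/n$ equals $1$, the corresponding bound follows from $\mathcal E\le4G$.

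**Lower bounds.** We use two lemmas. In both, $\mathcal W$ is the unit ball and $R$ is given by (1).

**Lemma 5.** *If $d\ge n$, then*
$$\mathcal E_n^5(R)\ge\frac{\sqrt n+n\lambda_1}{2e\,(1+\sqrt n+n\lambda_n)^2}.$$

*Proof.* Let $z=(i,y)$ be uniform on $[n]\times\{\pm1\}$, and let $f(w,z)=\frac12(w_i-y)^2+\frac1{2\sqrt n}\|w\|^2$. By Remark 1, $f\in\mathcal F(5)$. Also $P(w)-P(0)\ge\frac12(n^{-1/2}+\lambda_1)\|w\|^2$.

Let $X$ count the indices observed exactly once, so $\mathrm EX\ge n/e$. Put $t=(1+\sqrt n+n\lambda_n)^{-1}$. At each such index, the unconstrained minimizer of $P_n$ has a coordinate of size at least $t$. Either this minimizer is $\hat w$, or $\|\hat w\|^2=1\ge nt^2$. In both cases $\|\hat w\|^2\ge Xt^2$. ∎

The second lemma turns a weighted parity-check code into a hard problem. Its proof is in Appendix A.

**Lemma 6.** *Let $K+M\le\nu$, $I_1,\dots,I_K\subseteq[M]$, $r_1,\dots,r_K\ge0$ and $r,\rho>0$. Suppose that:*

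*(a) $\sum_jr_j^2\le r^2\le1/8$;*

*(b) $\sum_{j:\,|B\cap I_j|\text{ odd}}r_j^2\ge\rho r$ for every nonempty $B\subseteq[M]$;*

*(c) $\sum_{j:\,i\in I_j}\lambda_jr_j^2\le10^{-4}n^{-3/2}$ for every $i\in[M]$.*

*Then $\mathcal E_n^5(R)\ge M\rho^2/(2n)-1/n$, on a problem whose empirical minimizer is always unique.*

*Theorem 2.* Lemma 5 gives $\mathcal E_n^5(R)\ge c\min\{n^{-1/2},1/(\lambda n)\}$. This suffices if $\lambda>n^{-1/2}$ or $n<9$.

Otherwise, let $M=\lfloor n/9\rfloor$ and $K=8M$, and draw the sets $I_j$ independently and uniformly. By Hoeffding's inequality, a fixed nonempty $B$ has odd intersection with fewer than $K/4$ of them with probability at most $e^{-M}$. Since $2^Me^{-M}<1$, some choice works for all $B$. Take
$$r^2=\min\{1/8,\ 10^{-4}/(\lambda n^{3/2})\},\qquad r_j^2=r^2/K,\qquad \rho=r/4.$$
Lemma 6 gives $\mathcal E_n^5(R)\ge cr^2-1/n$. The bound $\mathcal E_n^5(R)\ge c/\sqrt n$ absorbs the term $1/n$. ∎

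*Theorem 3.* We put dense checks on the least penalized coordinates and sparse checks on the others. Let $\ell=\lceil150\log n\rceil$, $M=\lfloor\nu/(\ell+1)\rfloor$ and $K=\ell M$. If $M=0$, the first lower bound is trivial for small $c$. Otherwise, include each $i$ in $I_j$ independently with probability $p_j=1/(2\lceil j/\ell\rceil)$.

If $|B|=m\ge1$ and $j\le\ell m$, then $|B\cap I_j|$ is odd with probability $\frac12(1-(1-2p_j)^m)\ge0.3$. By Hoeffding's inequality, at least $\ell m/5$ of these first $\ell m$ intersections are odd, except with probability $e^{-\ell m/50}\le n^{-3m}$. The total failure probability over all $B$ is at most $\sum_{m\ge1}n^{-2m}\le1/3$.

Also $\sum_jp_j\le\frac\ell2(1+\log n)$. By (2), with probability at least $1/2$, every $i$ lies in at most $C\log^2n$ sets. Fix sets with both properties, and take
$$\tau=\frac{cU}{\log^2n},\qquad r_j^2=\frac\tau j,\qquad r^2=\tau(1+\log n),\qquad \rho=\frac\tau{5r}.$$
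Condition (a) holds for small $c$. Condition (b) holds because each of the $\ell m/5$ odd checks has weight at least $\tau/(\ell m)$. Condition (c) holds for small $c$ because $\lambda_j/j\le1/(Un^{3/2})$.

Since $M\ge c\nu/\log n$ and $\rho^2\ge cU/\log^3n$, Lemma 6 gives the first lower bound. If $\nu=n$, Lemma 5 also gives $\mathcal E_n^5(R)\ge c/\sqrt n$, which absorbs the term $1/n$. ∎

### 4.3 Proof of Theorem 4

**Part (a).** Let $T_v$ be the centers of a cover of the section of height $1/k$, projected onto the unit ball. On that section, $\operatorname{dist}(w,T_v)\le\varepsilon$. Off it, $\operatorname{dist}^2(w,T_v)\le4\le4k\Delta_v(w)$. So $R$ is $(1/(2k),e^k,\varepsilon)$-convex. Since $k\le\varepsilon^2\sqrt n$, (3) gives
$$\mathcal E\le C\Big[\frac1{\sqrt n}+\varepsilon^2+\frac{k+\log n}n\Big(1+\frac{k\log n}{\sqrt n}\Big)\Big]\le C'\varepsilon^2.$$

**Part (b).** We build a code inside a large section of small height. Set
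$$\eta=\frac{\varepsilon^2}{20},\qquad \rho=\frac{\varepsilon^2}8,\qquad s=\frac{\eta\varepsilon}{4n},\qquad a=\frac{\rho s}{80\kappa n}.$$
The hypothesis gives $k\ge c^{-4}n^4\varepsilon^{-10}$, so $k-1\ge a^{-2}$ for small $c$. By minimality of $k$, some section $\{\Delta_v\le a^2\}$ with $\|v\|\le\kappa$ contains more than $e^{k-1}$ points at mutual distances at least $\varepsilon$.

By pigeonholing, these points have a subset $Y$ with the following properties.

- The values $\|y\|^2$ differ by at most $\varepsilon^2/2$.
- For some $b_0\in[-1,1]$, every $y\in Y$ satisfies $|\langle v,y\rangle/\kappa-b_0|\le a$.
- $|Y|\ge(n/\varepsilon)^{C_1n}$, where $C_1$ can be made as large as needed by decreasing $c$.

For distinct $y,y'\in Y$, the first property gives
$$\langle y,y-y'\rangle=\tfrac12\big(\|y-y'\|^2+\|y\|^2-\|y'\|^2\big)\ge\varepsilon^2/4.\tag{11}$$

*The code.* No affine subspace of dimension less than $n$ is within $\varepsilon/4$ of every point of $Y$. Otherwise the projections would be $\varepsilon/2$-separated in a unit ball, forcing $|Y|\le(1+4/\varepsilon)^n$.

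Choose $p_0,\dots,p_n\in Y$ spanning a simplex of maximal $n$-dimensional volume. By maximality and the previous observation, each vertex is more than $\varepsilon/4$ from the affine hull of the others. Rescaling the normals to the facets gives vectors $\xi_i$ with
$$\|\xi_i\|\le1,\qquad \langle\xi_i,p_j-p_0\rangle=\tfrac\varepsilon4\mathbf 1[i=j]\qquad(i,j\in[n]).$$

Pigeonhole again, into at most $(1+12n/s)^n$ classes. This gives distinct points $y_\theta\in Y$, indexed by $\theta\in\{0,1\}^n$, on which each $\langle\xi_i,\cdot\rangle$ varies by at most $s/(6n)$. Define
$$x_\theta=(1-\eta)y_\theta+\eta\Big(p_0+\frac1n\sum_i\theta_i(p_i-p_0)\Big)\in\operatorname{conv}Y.$$
For $\theta'\ne\theta$, (11) gives $\langle y_\theta,x_\theta-x_{\theta'}\rangle\ge(1-\eta)\varepsilon^2/4-2\eta\ge\rho$. So each $x_\theta$ is at distance at least $\rho$ from the convex hull of the others. Moreover,
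$$|\langle\xi_i,x_{\theta'}-x_\theta\rangle-s(\theta_i'-\theta_i)|\le\frac s{6n}.\tag{12}$$

*The loss.* Let $z=i$ with probability $1/(2n)$ for each $i\in[n]$, and let $z=0$ otherwise. Put $Q_0=\operatorname{conv}\{x_\theta\}$ and $Q_i=\operatorname{conv}\{x_\theta:\theta_i=1\}$. With $\xi_0=0$, let $\zeta_z=\frac1{2n}\sum_i\xi_i-\xi_z$. This vector has mean zero and norm at most $3/2$. Define
$$f(w,z)=\tfrac12\operatorname{dist}^2(w,Q_z)+\tfrac12\big(1+a\langle\zeta_z,w\rangle\big)^2+\tfrac\kappa2\big(1+\langle v,w\rangle/\kappa-b_0\big)^2.$$
The loss is $5\kappa$-smooth and at most $10\kappa$ on $\mathcal W$, so it lies in $\mathcal F(20\kappa)$. Up to an additive constant, which we drop,
$$f(w,z)+R(w)=\tfrac12\operatorname{dist}^2(w,Q_z)+a\langle\zeta_z,w\rangle+\chi(w,z),$$
where
$$\chi(w,z)=\Delta_v(w)+\tfrac{a^2}2\langle\zeta_z,w\rangle^2+\tfrac\kappa2(\langle v,w\rangle/\kappa-b_0)^2.$$
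The remainder $\chi$ is nonnegative on $\mathcal W$ and at most $3\kappa a^2$ on $Q_0$.

*The empirical minimizer.* Let $n_i$ count the occurrences of $i$ in the sample, and put $\theta_i=\mathbf 1[n_i\ge1]$. The empirical mean of $\zeta_z$ is $\bar\zeta=\frac1n\sum_i(\frac12-n_i)\xi_i$, and $\frac1n\sum_i|\frac12-n_i|\le\frac32$. By (12), for $\theta'\ne\theta$,
$$\langle\bar\zeta,x_{\theta'}-x_\theta\rangle\ge\frac s{2n}-\frac s{4n}=\frac s{4n}.$$
Since $Q_0$ has diameter at most $2$, it follows that $\langle\bar\zeta,x-x_\theta\rangle\ge\frac s{8n}\|x-x_\theta\|$ for all $x\in Q_0$.

Let $x$ be the projection of $\hat w$ onto $Q_0$, and let $h=\|\hat w-x\|$. Every observed set $Q_z$ contains $x_\theta$ and lies in $Q_0$. Thus $P_n(\hat w)\le P_n(x_\theta)$ implies
$$\frac{h^2}2-\frac{3ah}2+\frac{as}{8n}\|x-x_\theta\|\le3\kappa a^2.$$
The first two terms sum to at least $-9a^2/8$. Hence $\|x-x_\theta\|\le40\kappa an/s=\rho/2$. For every unobserved $i\in[n]$, we get $\operatorname{dist}(\hat w,Q_i)\ge\operatorname{dist}(x,Q_i)\ge\rho/2$. The unobserved indices have expected total probability at least $1/4$, so $\mathrm EP(\hat w)\ge\rho^2/32$.

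*The comparator.* Let $\omega$ be uniform on $\{0,1\}^n$ and let $\bar x=\mathrm Ex_\omega$. The set $Q_i$ contains $\bar x+\mathrm E[(2\omega_i-1)x_\omega]$. By Bessel's inequality, $\sum_i\operatorname{dist}^2(\bar x,Q_i)\le1$. Hence $P(\bar x)\le1/(4n)+3\kappa a^2\le1/n$.

We conclude that $\mathcal E\ge\varepsilon^4/2048-1/n\ge c\,\varepsilon^4$, which proves (b). The final equivalence follows from (a) and (b). ∎

## 5 Conclusion

For smooth convex losses, empirical minimization generalizes uniformly exactly when the low sections of the regularizer have uniformly bounded covering numbers. The required ridge strength is smaller than the stability bound suggests by a factor of $\sqrt n$. It grows in proportion to the number of unpenalized coordinates, up to logarithms.

Our bounds hold in expectation, and we have not proved exponential tails below $\lambda=1/n$. The two sides of Theorem 3 need not match when $\nu\ll n$, and Theorem 4 is tight only up to a polynomial. Closing these gaps remains open.

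## Appendix A: Proof of Lemma 6

Set $r_j=0$ whenever $I_j$ is empty; this preserves (a)–(c). Write $w=(y,u,w')$, where $y$ holds the first $K$ coordinates and $u$ holds the next $M$. Let $s=1/(64\sqrt n)$. For $\theta\in\{\pm1\}^M$, define
$$x_\theta=(y_\theta,s\theta,0),\qquad (y_\theta)_j=r_j\prod_{i\in I_j}\theta_i.$$
These points have norm at most $1/2$, and their average is $0$. By (b), $\langle y_\theta,y_\theta-y_{\theta'}\rangle\ge2\rho r$ for $\theta'\ne\theta$. Since $\|y_\theta\|\le r$, each $x_\theta$ is at distance at least $2\rho$ from the convex hull of the others.

**The loss.** Let $z=i$ with probability $1/(2n)$ for each $i\in[M]$, and let $z=0$ otherwise. Put $Q_0=\operatorname{conv}\{x_\theta\}$ and $Q_i=\operatorname{conv}\{x_\theta:\theta_i=1\}$. Define
$$f(w,z)=\tfrac12\operatorname{dist}^2(w,Q_z)+\tfrac1{16}\mathbf 1[z\ne0]\,(u_z-1)^2+\tfrac1{32n}\sum_{i=1}^M(u_i+1)^2.$$
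This loss is $2$-smooth and at most $3/2$ on the unit ball. By Remark 1, it lies in $\mathcal F(5)$.

**The empirical minimizer.** Let $n_i$ count the occurrences of $i$. Set $\theta_i=1$ if $n_i\ge1$, and $\theta_i=-1$ otherwise. On $\mathbb R^d$, define
$$q(w)=R(w)+\sum_{i=1}^M\Big[\frac{n_i}{16n}(u_i-1)^2+\frac1{32n}(u_i+1)^2\Big],\qquad \Psi(w)=\tfrac12\operatorname{dist}^2(w,Q_0)+q(w).$$
Every observed set $Q_z$ contains $x_\theta$ and lies in $Q_0$. So $P_n\ge\Psi$, with equality at every point whose projection onto $Q_0$ is $x_\theta$.

Let $\tilde q(x)=\min_w[\frac12\|w-x\|^2+q(w)]$. Then $\min_w\Psi(w)=\min_{x\in Q_0}\tilde q(x)$. The function $\tilde q$ is convex, and
$$\nabla\tilde q(x)=(I+\nabla^2q)^{-1}\nabla q(x).$$
The matrix $\nabla^2q$ is diagonal, and its entries on the $u$ block are at most $2$.

Since $\lambda_{K+i}s\le1/(64n)$ and $s\le1/64$, we have
$$\theta_i\,\partial_{u_i}q(x_\theta)\le\frac1{64n}+\begin{cases}-\frac{1-s}{8n}+\frac{1+s}{16n}&\text{if }n_i\ge1,\\[2pt]-\frac{1-s}{16n}&\text{if }n_i=0.\end{cases}$$
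In both cases this is at most $-1/(32n)$. Hence $\theta_i\,\partial_{u_i}\tilde q(x_\theta)\le-1/(96n)$.

Let $\theta'$ differ from $\theta$ on a nonempty set $B$. A check with odd intersection must meet $B$, so (c) gives
$$\langle\nabla\tilde q(x_\theta),x_{\theta'}-x_\theta\rangle\ge\frac{2s|B|}{96n}-2\sum_{j:\,|B\cap I_j|\text{ odd}}\lambda_jr_j^2\ge\frac{|B|}{n^{3/2}}\Big(\frac1{3072}-\frac2{10^4}\Big)>0.$$
Thus $x_\theta$ is the unique minimizer of $\tilde q$ on $Q_0$. It follows that $\Psi$ has a unique minimizer $w^\circ$, and that its projection onto $Q_0$ is $x_\theta$.

Moreover, $\frac12\|w^\circ-x_\theta\|^2\le\Psi(0)\le3/32$, so $\|w^\circ\|<1$. Therefore $\hat w=w^\circ$ is the unique empirical minimizer.

**The excess objective.** For every unobserved $i\in[M]$, nonexpansiveness of the projection gives
$$\operatorname{dist}(\hat w,Q_i)\ge\operatorname{dist}(x_\theta,Q_i)\ge2\rho.$$
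Each $i$ is unobserved with probability at least $1/2$. For a fresh $z$, we therefore have $\mathrm E\,\frac12\operatorname{dist}^2(\hat w,Q_z)\ge M\rho^2/(2n)$.

If $\omega$ is uniform on $\{\pm1\}^M$, then $Q_i$ contains $\mathrm E[\omega_ix_\omega]$. Bessel's inequality gives $\sum_i\operatorname{dist}^2(0,Q_i)\le1/4$. Since $0\in Q_0$, we get $\mathrm E\,\frac12\operatorname{dist}^2(0,Q_z)\le1/n$.

The rest of $P(w)$ equals $R(w)+\frac1{16n}(\|u\|^2+M)$, which is smallest at $0$. Hence
$$\mathcal E\ge\mathrm EP(\hat w)-P(0)\ge\frac{M\rho^2}{2n}-\frac1n.\qquad\blacksquare$$
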